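# On the Worst-Case Efficiency of Blind Separation Based on Temporal Predictability

Claude

*Autonomous unpublished manuscript*

**Temporal predictability can separate sources whose autocorrelations differ (Xie, Zhou, Yang, & Fu, 2009). This letter determines the worst-case statistical cost of doing so, in the large-sample limit. We consider two independent Gaussian sources whose autocorrelations vanish beyond lag $q$ and whose spectral densities lie between 1/2 and 3/2. The estimator may be any function of the sample covariance and $K<q$ predictability matrices. The $K$ parameters may be tuned to the true spectra, but not to the sample. Up to a factor polynomial in $q$, the worst-case efficiency relative to the Cramér–Rao bound is $\beta(K/q)^{-(q-K)}$. The function $\beta$ is defined by an obstacle problem and falls from $17+12\sqrt2$ to 4. The worst-case efficiency stays away from zero exactly when $q-K$ stays bounded above. In the same class, one well-chosen time lag always has efficiency at least $1/(12q)$.**

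## 1 Introduction

In blind source separation (BSS), one observes

$$\mathbf x(t)=\mathbf A\mathbf s(t),\qquad t=1,\dots,T,\tag{1.1}$$

and must recover the sources $\mathbf s(t)$ without knowing the invertible matrix $\mathbf A$. The classical second-order methods AMUSE (Tong, Liu, Soon, & Huang, 1991) and SOBI (Belouchrani, Abed-Meraim, Cardoso, & Moulines, 1997) diagonalize lagged covariance matrices. Stone (2001) used instead the covariance matrices of the residuals of exponential moving averages, and Xie, He, and Fu (2005) corrected the principle behind his method.

Xie et al. (2009) showed that suitable parameters separate the sources exactly when their autocorrelations differ. They proposed replacing the generalized eigendecomposition (GE) of two such matrices by the joint approximate diagonalization (JAD) of several. They also argued that the method should be more reliable than SOBI, and that SOBI with well-chosen lags is equivalent to it.

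For lagged matrices, asymptotic variances and optimal weights are known (Yeredor, 2000; Miettinen, Nordhausen, Oja, & Taskinen, 2012; Miettinen et al., 2016), as is the Cramér–Rao bound (Pham & Garat, 1997). We know of no comparable analysis of temporal predictability.

This letter finds how far the method can be improved by adding matrices, tuning parameters, and replacing the diagonalization algorithm. For the sources described below, we obtain matching exponential bounds on the worst-case efficiency for every number of matrices. The separability theorem is unaffected, but the equivalence with lagged matrices fails, in terms of variance, by an exponential factor.

The core is a result in approximation theory. We determine, up to a polynomial factor, the smallest fraction of the energy of a sequence of length $q$ that is captured by its best approximation with $K$ exponentials $\lambda^t$, $0\le\lambda<1$. For $K=1$, this is essentially the classical estimate of the least eigenvalue of the Hilbert matrix (Widom & Wilf, 1966). For complex poles, error bounds were given by Baratchart, Chevillard, and Qian (2016), and François, Orvieto, and Bach (2025) showed that at most $K/(\tau+1)$ of a delay of length $\tau$ is captured. For real poles, Ran-Milo et al. (2024) showed that oscillating responses need linearly many poles and that typical responses need exponentially many poles or exponentially large coefficients. Our bounds allow arbitrary coefficients and give the exact exponent at every ratio $K/q$.

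Throughout, there are two independent stationary Gaussian sources with zero mean and unit variance. Their autocorrelations $c_1,c_2$ are different and vanish beyond lag $q$. Their spectral densities $\varphi_i(\omega)=\sum_\tau c_i(\tau)e^{i\tau\omega}$ take values in $[1/2,3/2]$. We call such a pair *admissible*. Brackets $\langle\cdot\rangle$ denote the average over $\omega$, and $c,C$ denote positive absolute constants.

## 2 Predictability Matrices and Efficiency

For $0\le\lambda\le1$, the *predictability matrix* $\hat{\mathbf C}^\lambda_{\mathbf x}$ is the centered sample covariance matrix of

$$\mathbf F^{(\lambda)}_{\mathbf x}(t)=\sum_{k=1}^{t-1}\lambda^{t-k-1}[\mathbf x(k+1)-\mathbf x(k)].\tag{2.1}$$

The matrix $\hat{\mathbf C}^1_{\mathbf x}$ is the ordinary sample covariance, which we always make available. The other parameters form a set $\Lambda\subset[0,1)$ with at most $K$ elements. This set may depend on the spectra, but not on the sample or on $T$. The power response of the filter in equation 2.1 is

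$$h_\lambda(\omega)=\frac{|1-e^{i\omega}|^2}{|1-\lambda e^{i\omega}|^2}=\frac2{1+\lambda}\Big[1-(1-\lambda)\sum_{\tau\ge1}\lambda^{\tau-1}\cos\tau\omega\Big],\qquad h_1=1.\tag{2.2}$$

For a linear space $\mathcal H$ of real even functions, put

$$v(\mathcal H)=\inf\{\langle h^2\varphi_1\varphi_2\rangle:\ h\in\mathcal H,\ \langle h\varphi_1\rangle=0,\ \langle h\varphi_2\rangle=1\},\tag{2.3}$$

with $\inf\emptyset=\infty$. Write $v_\Lambda$ for its value on the span of the $h_\lambda$, $\lambda\in\Lambda\cup\{1\}$.

**Theorem 1.** *Fix an admissible pair and a set $\Lambda$, and let*
$$\mathbf A=\begin{pmatrix}1&\theta_1/\sqrt T\\ \theta_2/\sqrt T&1\end{pmatrix}.$$
*For any measurable functions $\hat\theta_T$ of the matrices $\hat{\mathbf C}^\lambda_{\mathbf x}$, $\lambda\in\Lambda\cup\{1\}$,*
$$\lim_{M\to\infty}\liminf_{T\to\infty}\sup_{|\theta|\le M}\mathbb E(\hat\theta_T-\theta_1)^2\ge v_\Lambda .$$
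*If $v_\Lambda<\infty$, a linear function of the matrices, chosen with knowledge of the spectra, attains equality.*

The proof is given in the appendix. Any other base point reduces to the identity, because $\hat{\mathbf C}^\lambda_{\mathbf x}=\mathbf A\hat{\mathbf C}^\lambda_{\mathbf s}\mathbf A^{\mathrm T}$. Thus $v_\Lambda/T$ is the best asymptotic interference-to-signal ratio for GE, JAD, or any other use of these matrices.

Two other spaces give benchmarks. For $\mathcal H=\operatorname{span}(1,\cos\tau\omega)$, the constraints determine $h$, and equation 2.3 is the asymptotic variance of AMUSE at lag $\tau$. For the space of all even functions, it is the Cramér–Rao bound
$$v_*=\frac{\langle\varphi_1/\varphi_2\rangle}{\langle\varphi_1/\varphi_2\rangle\langle\varphi_2/\varphi_1\rangle-1}.$$

**Definition 1.** *The worst-case efficiency of $K$ optimally tuned matrices is*
$$\eta(q,K)=\inf_{\text{admissible pairs}}\ \sup_{|\Lambda|\le K}\ v_*/v_\Lambda .$$

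Encode the difference between the sources by the polynomial
$$p(z)=\sum_{\tau=1}^q[c_2(\tau)-c_1(\tau)]z^{\tau-1}.$$
We work in the Hardy space $H^2$, with $(p,g)=\sum_k p_k\bar g_k$ and norm $\|\cdot\|$. Let $V$ be a closed subspace spanned by functions with real coefficients, and let $P_V$ be the orthogonal projection onto it. Let $\mathcal H_V$ consist of the functions $a+2\sum_{\tau\ge1}g_{\tau-1}\cos\tau\omega$, where $a\in\mathbb R$ and $g\in V$ has real coefficients.

**Theorem 2.** *For every admissible pair,*
$$\frac1{8\|P_Vp\|^2}\le v(\mathcal H_V)\le\frac3{2\|P_Vp\|^2}.$$

**Proof.** Write $h=a+\tilde h$, so that $\langle\tilde h^2\rangle=2\|g\|^2$. The constraints say that $2(p,g)=1$ and $a=-\langle\tilde h(\varphi_1-1)\rangle$. The least value of $\langle\tilde h^2\rangle$ is therefore $1/(2\|P_Vp\|^2)$, and $a^2\le\langle\tilde h^2\rangle/4$. Finally, $\frac14\langle\tilde h^2\rangle\le\langle h^2\varphi_1\varphi_2\rangle\le\frac94\cdot\frac54\langle\tilde h^2\rangle$. ∎

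The Cramér–Rao bound corresponds to $V=H^2$. By equation 2.2, the set $\Lambda$ corresponds to $V_\Lambda=\operatorname{span}\{1/(1-\lambda z):\lambda\in\Lambda\}$. Let $\mathcal P$ be the space of complex polynomials of degree less than $q$, and define

$$N(p)=\sup_{|\Lambda|\le K}\|P_{V_\Lambda}p\|,\qquad \varepsilon(q,K)=\min_{0\ne p\in\mathcal P}\frac{N(p)}{\|p\|}.\tag{2.4}$$

For $K\ge1$, $N$ is a norm, and $\varepsilon^2$ is the energy fraction described in section 1.

Passing to the real or imaginary parts of the coefficients of a minimizer gives a real $p$ with $N(p)^2\le2\varepsilon^2\|p\|^2$. Every real $p$, scaled so that $\max_{|z|=1}|p|=1/4$, comes from the admissible pair

$$\varphi_1=1,\qquad\varphi_2=1+2\operatorname{Re}[e^{i\omega}p(e^{i\omega})].\tag{2.5}$$

Theorem 2 therefore gives

$$\varepsilon(q,K)^2/12\le\eta(q,K)\le24\,\varepsilon(q,K)^2.\tag{2.6}$$

## 3 Efficiency Analysis

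Let $\Omega=\mathbb C\setminus[0,1]$ and $b_\lambda(z)=(z-\lambda)/(1-\lambda z)$. Define
$$\psi(z)=\sup_{0\le\lambda<1}\log^+\frac1{|b_\lambda(z)|},\qquad z\in\Omega .$$
For real $q>0$ and $0\le K\le q$, let $\mathcal A(q,K)$ be the class of subharmonic functions $U$ on $\Omega$ such that
$$U\le K\psi\ \text{ on }\Omega,\qquad U(z)\le-q\log|z|+O(1)\ \text{ as }z\to\infty .$$
This is an obstacle problem with obstacle $K\psi$. Put

$$D(q,K)=-\sup_{U\in\mathcal A(q,K)}U(-1),\qquad\beta(\alpha)=\exp\frac{2D(1,\alpha)}{1-\alpha}\quad(0\le\alpha<1).\tag{3.1}$$

By scaling, $e^{2D(q,K)}=\beta(K/q)^{q-K}$.

**Theorem 3.** *The function $\beta$ is continuous and nonincreasing, with*
$$\beta(0)=17+12\sqrt2\approx33.97,\qquad\lim_{\alpha\uparrow1}\beta(\alpha)=4.$$

**Theorem 4 (efficiency theorem).** *For all integers $1\le K<q$,*
$$c\,q^{-15}e^{-D(q,K)}\le\varepsilon(q,K)\le35\,q\,e^{-D(q,K)}.$$
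*Consequently, with other absolute constants,*
$$c\,q^{-30}\,\beta(K/q)^{-(q-K)}\le\eta(q,K)\le C\,q^2\,\beta(K/q)^{-(q-K)}.$$

Both proofs are given in the appendix.

Up to a polynomial factor, then, the worst-case sample size is multiplied by $\beta$ for each matrix by which $K$ falls short of $q$. The price is about 34 per missing matrix when $K\ll q$, and it never drops below 4.

The polynomial factors hide what happens when $q-K$ is small. The next theorem covers that range with bounds independent of $K$.

**Theorem 5.** *Let $K\ge1$.*

*(i) If $q\ge K+2j+1$ for an integer $j\ge0$, then $\eta(q,K)\le18(2j+1)9^{-j}$. The pair given by equation 2.5 with*
$$p(z)=\tfrac14\,3^{-j}z^K(1-z+z^2)^j\tag{3.2}$$
*has $v_\Lambda\ge9^j$ for every $\Lambda$ with $|\Lambda|\le K$.*

*(ii) For each $m$, the infimum of $\eta(q,K)$ over $q-K\le m$ is positive.*

The proof is given in the appendix.

**Corollary 1.** *Along any sequence of pairs $(q,K)$, the efficiency $\eta(q,K)$ is bounded away from zero if and only if $q-K$ is bounded above.*

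## 4 Comparison with Lagged Matrices

Apply theorem 2 to the span of the monomials carrying the $K\le q$ largest coefficients of $p$. It shows that the best $K$ lags, optimally weighted, have efficiency at least $K/(12q)$ for every admissible pair. Temporal predictability has no such guarantee.

**Corollary 2.** *For all $1\le K<q$, there is an admissible pair for which AMUSE at a suitable lag has asymptotic variance at most $24q^2$, while*
$$v_\Lambda\ge\frac{\beta(K/q)^{q-K}}{(35q)^2}\ge\frac{4^{q-K}}{(35q)^2}\qquad\text{for every }\Lambda\text{ with }|\Lambda|\le K.$$

**Proof.** Use equation 2.5 with a real $p$ satisfying $N(p)^2\le2\varepsilon^2\|p\|^2$. Some coefficient of $p$ has modulus at least $1/(4q)$, so theorem 2 gives the bound for AMUSE. Since $\|p\|\le1/4$, it also gives $v_\Lambda\ge\varepsilon^{-2}$. Now apply theorems 3 and 4. ∎

## 5 Examples

The figures below come from formulas, not simulations. For the pair in equation 2.5, the variance of AMUSE at lag $\tau$ is $[1+c_2(2\tau)]/[2c_2(\tau)^2]$.

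**5.1 Two Matrices and Six Lags.** Take the shifted Chebyshev polynomial
$$p(z)=(512z^5-1280z^4+1120z^3-400z^2+50z-1)/13452 .$$
Use the sample covariance and one further matrix, as in the first two experiments of Xie et al. (2009). For every $\lambda\in[0,1)$,
$$\|P_{V_{\{\lambda\}}}p\|^2=(1-\lambda^2)p(\lambda)^2\le13452^{-2},$$
so $v_\Lambda>2.2\times10^7$. AMUSE at lag 5 has variance 55.2.

**5.2 Any Number of Matrices.** Table 1 uses equation 3.2, with AMUSE at lag $K+j+1$. The entries hold for every $K$.

Table 1: Asymptotic Variances for the Sources of Equation 3.2.

| $q-K$ | AMUSE | Lower bound for any use of $K$ predictability matrices |
|---|---|---|
| 11 | 182 | $5.9\times10^4$ |
| 21 | 348 | $3.4\times10^9$ |
| 31 | 515 | $2.0\times10^{14}$ |

## 6 Conclusion

For admissible sources with memory $q$, temporal predictability needs $q-O(1)$ matrices to stay within a constant factor of the Cramér–Rao bound. Below that number, its worst-case loss is exponential, with the rate given by equation 3.1. Neither tuning to the spectra nor a better diagonalization algorithm changes the rate.

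The results are asymptotic in $T$ and concern the worst pair, not a typical one. We have not optimized the powers of $q$, and we have no closed form for $\beta$ between its endpoints.

## Appendix

**Proof of Theorem 1.** Let $Z^\lambda=\sqrt T(\hat{\mathbf C}^\lambda_{\mathbf x}-\operatorname{diag}\langle h_\lambda\varphi_i\rangle)$. Centering and the initial transient change $\hat{\mathbf C}^\lambda_{\mathbf x}$ by $O(1/T)$ in $L^2$. By the central limit theorem for sample covariances (Hannan, 1976), the vectors $(Z^\lambda_{11})_\lambda$, $(Z^\lambda_{22})_\lambda$, and $(Z^\lambda_{12})_\lambda$ converge jointly to independent Gaussian vectors.

The first two limits have mean zero and covariances $2\langle h_\lambda h_\mu\varphi_i^2\rangle$. The third has
$$\text{mean }\ \theta_1\langle h_\lambda\varphi_2\rangle+\theta_2\langle h_\lambda\varphi_1\rangle,\qquad\text{covariance }\ \langle h_\lambda h_\mu\varphi_1\varphi_2\rangle .$$
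The limit is nondegenerate because the $h_\lambda$ are linearly independent.

Each coordinate is a convergent mean plus a double Wiener–Itô integral. A vector of multiple integrals of fixed orders that converges in law to a nondegenerate Gaussian vector also converges in total variation (Nourdin & Poly, 2013, section 5). So convergence holds in total variation for each $\theta$.

For any bounded loss and compactly supported prior, the Bayes risk therefore tends to that of the limiting Gaussian linear model. Removing the truncation of the squared loss and spreading the prior gives the minimax risk of that model. This is the Gauss–Markov variance of $\theta_1$, which is $v_\Lambda$. If $h=\sum\gamma_\lambda h_\lambda$ is the minimizer in equation 2.3, then $\sum\gamma_\lambda Z^\lambda_{12}$ attains it. ∎

**Preliminaries.** Let $d(z)=\operatorname{dist}(z,[0,1])$, and let $S=\{|z|\le1,\ \operatorname{Re}z\ge0\}$. We use four properties of $\psi$ on $\Omega$.

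- **(P1)** We have $\psi=0$ for $|z|\ge1$, and $\psi\ge-\log|z|$ everywhere. Equality holds on the closed left half-disc, and the inequality is strict inside $S$. This follows from
$$|z-\lambda|^2-|z|^2|1-\lambda z|^2=\lambda(1-|z|^2)[\lambda(1+|z|^2)-2\operatorname{Re}z].$$
- **(P2)** We have $\psi\le\log^+(2/d)$, and $\psi$ is locally Lipschitz with $|\nabla\psi|\le2/d$. Indeed, in the unit disc, $1-\lambda\le|1-\lambda z|\le2$ and $|b_\lambda'/b_\lambda|\le2/|z-\lambda|$.
- **(P3)** For $\lambda\in[0,1]$, $|1-z|\le2e^{\psi(z)}|z-\lambda|$. Indeed, $|1-z|$ is at most $2|1-\lambda z|$ in the disc and at most $2|z-\lambda|$ outside it.
- **(P4)** For fixed $|z|$, $\psi$ is nondecreasing in $\operatorname{Re}z$. Indeed, $|b_\lambda|^{-2}=1+(1-\lambda^2)(1-|z|^2)/|z-\lambda|^2$.

Let $G$ and $G_S$ be the Green functions, with pole at infinity, of the complements of $[0,1]$ and $S$. We have $\cosh G(z)=|z|+|z-1|$, so $G(-1)=\log(3+2\sqrt2)$ is the maximum of $G$ on the unit circle.

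The map $z\mapsto[i(z-i)/(z+i)]^{2/3}$ takes the complement of $S$ onto the upper half-plane. It sends $\infty$ to $e^{i\pi/3}$ and $-1$ to $e^{2\pi i/3}$. Hence $G_S(-1)=\log2$.

For $\Lambda=\{\lambda_0,\lambda_1,\dots\}$, the Takenaka–Malmquist functions
$$e_k(z)=\frac{\sqrt{1-\lambda_k^2}}{1-\lambda_kz}\prod_{j<k}b_{\lambda_j}(z)$$
are an orthonormal basis of $V_\Lambda$. When all parameters tend to $\lambda$, they tend to the Laguerre functions $e_{k,\lambda}$, $k\ge0$, which are an orthonormal basis of $H^2$. Hence

$$\sum_{k<K}|(p,e_{k,\lambda})|^2\le N(p)^2,\qquad0\le\lambda<1.\tag{A.1}$$

Write $p=p_0+z^Kr$ with $\deg p_0<K$. Taking $\lambda=0$ gives

$$\|p_0\|\le N(p),\qquad N(z^Kr)\le2N(p).\tag{A.2}$$

Finally, put $\check g(z)=z^{-1}\overline{g(1/\bar z)}=\sum_k\bar g_kz^{-k-1}$. For a unit vector $g\in V_\Lambda$, expansion in the $e_k$ and (P3) give

$$|(1-z)\check g(z)|\le2\sqrt K\,e^{K\psi(z)},\qquad z\in\Omega.\tag{A.3}$$

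**Proof of Theorem 3.** The classes $\mathcal A$ respect sums and positive multiples, so $D$ is homogeneous and convex. We first show that

$$(q-K)\log2\le D(q,K)\le(q-K)G(-1).\tag{A.4}$$

The upper bound holds because $-K\log|z|-(q-K)G$ belongs to $\mathcal A(q,K)$. For the lower bound, let $U\in\mathcal A(q,K)$. Outside $S$, the function $U+K\log|z|+(q-K)G_S$ is subharmonic and bounded above at infinity. By (P1), its upper limits on $\partial S$ are nonpositive. It is therefore nonpositive at $-1$.

Next let $0<\delta\le1$. On the ellipse $G=\delta$, we have $d\ge(\cosh\delta-1)/2\ge\delta^2/4$. By (P2) and the maximum principle for $U+qG$ outside this ellipse,

$$D(q,K)\ge qG(-1)-q\delta-K\log(8/\delta^2).\tag{A.5}$$

Equations A.4 and A.5 give $\beta(0)=(3+2\sqrt2)^2$ and continuity at 0. Convexity and $D(1,1)=0$ give continuity on $(0,1)$ and monotonicity. Also $\beta\ge4$.

It remains to show that $\beta$ comes arbitrarily close to 4. Fix a small $\delta>0$. Shrink $S$ slightly toward the point $1/2$, obtaining a compact set $S'$ in its interior. The conformal map of the exterior of $S'$ onto the unit disc that vanishes at infinity then has modulus greater than $1/2-\delta$ at $-1$.

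By Mergelyan's theorem in the variable $1/(z-1/2)$, there is a rational function $R$, with its only pole at $1/2$, such that
$$R(\infty)=0,\qquad|R|\le1\text{ outside }S',\qquad|R(-1)|\ge1/2-\delta .$$
On $S'$, the function $\psi+\log|z|$, taken as $+\infty$ on $[0,1]$, is lower semicontinuous and positive by (P1). Near $1/2$ it is at least $-\log|z-1/2|-O(1)$. So $\log|R|\le L(\psi+\log|z|)$ on $S'$ for some large $L$.

It follows that $\log|R|-L\log|z|\in\mathcal A(L+1,L)$. Hence $\beta(L/(L+1))\le(1/2-\delta)^{-2}$. ∎

**Proof of the Upper Bound in Theorem 4.** For $p\in\mathcal P$, we have $|p(-1)|\le\sqrt q\,N(p)/\varepsilon$. The dual unit ball of $N$ is the closed convex hull of the functionals $(\cdot,g)$, where $g$ ranges over the unit balls of all the $V_\Lambda$. In finite dimensions, interior points of that ball lie in the convex hull itself. So there is a finite sum $g=\sum t_jg_j$ of such vectors with
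$$t_j\ge0,\qquad\sum t_j\le M:=2\sqrt q/\varepsilon,\qquad(p,g)=p(-1)\ \text{ for all }p\in\mathcal P .$$
The last condition says that $\check g(z)=1/(z+1)+O(z^{-q-1})$ at infinity.

Put $R(z)=(1-z)[1-(z+1)\check g(z)]$. This function is rational with poles in $[0,1)$. It satisfies $R(-1)=2$ and $R=O(z^{1-q})$. By equation A.3, in the closed unit disc,
$$|R|\le2+4M\sqrt K\,e^{K\psi}\le(12q/\varepsilon)\,e^{K\psi}.$$
The maximum principle extends this bound to $|z|>1$. Therefore $\log(\varepsilon|R|/12q)-G$ belongs to $\mathcal A(q,K)$. Evaluation at $-1$ gives $\varepsilon\le6(3+2\sqrt2)\,q\,e^{-D}\le35q\,e^{-D}$. ∎

The lower bound needs four lemmas, in which $1\le K<q$. For $p\in\mathcal P$, put
$$F(\zeta)=\frac{p(\tanh\zeta)}{\cosh\zeta},\qquad a_k(u)=(p,e_{k,\tanh u}).$$

**Lemma 1.** *We have $a_0=F$ and $(k+1)a_{k+1}=a_k'+ka_{k-1}$. Moreover,*
$$\max_{[0,1]}|p|\le16q^2N(p),\qquad\int_0^\infty|a_k|\,du\le8\pi q^2N(p)\quad(k<K).$$

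**Proof.** Since $b_{\tanh u}(\tanh(u+\zeta))=\tanh\zeta$, the Laguerre expansion of $p$ becomes
$$F(u+\zeta)=\sum_{k\ge0}a_k(u)t_k(\zeta),\qquad t_k(\zeta)=\frac{\tanh^k\zeta}{\cosh\zeta}.$$
Equating the derivatives in $u$ and $\zeta$, and using $t_k'=kt_{k-1}-(k+1)t_{k+1}$, gives the recurrence.

By induction, $a_k=\sqrt{1-\lambda^2}\,Q_k(\lambda)$, where $\lambda=\tanh u$, $Q_0=p$, and $Q_k$ is a polynomial of degree less than $q+k$. For $k<K$, the polynomial $xQ_k(1-x^2)$ has degree at most $4q$. By equation A.1, it is bounded by $N(p)$ on $[-1,1]$. Markov's inequality bounds its derivative by $16q^2N(p)$, so $|Q_k|\le16q^2N(p)$ on $[0,1]$. Finally, $\int_0^\infty|a_k|\,du=\int_0^1|Q_k|(1-\lambda^2)^{-1/2}d\lambda$. ∎

The next lemma pairs smoothness on an interval with growth off it, in the spirit of pseudoanalytic extension (Dyn'kin, 1993). It must lose no factor exponential in $K$.

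**Lemma 2.** *Let $K\ge5$, and let $p\in\mathcal P$ be divisible by $z^K$. Let $\Phi$ be holomorphic near $\{|z|\le1\}\setminus[0,1]$, with $|\Phi|\le e^{(K-3)\psi}$ on that set. Then*
$$\Big|\int_{\partial S}p\,\Phi\,dz\Big|\le Cq^4N(p).$$

**Proof.** By conjugation it suffices to treat the upper half of $\partial S$. Put $z=\tanh\zeta$, $Y(\zeta)=\Phi(\tanh\zeta)/\cosh\zeta$, and $n=K-3$. Then $p\Phi\,dz=FY\,d\zeta$. For $0<y\le\pi/4$, we have $|\tanh(x+iy)|\ge\tan y$, so $e^{\psi}\le\cot y$ at the point $\tanh(x+iy)$. Hence

$$|Y(x+iy)|\le\sqrt2\,\cot^ny\,/\cosh x.\tag{A.6}$$

For real $\kappa$ and $s>0$, define $\rho_s\ge1$ by $\rho_s+1/\rho_s=\max(2,|\kappa|/s)$. It is nonincreasing in $s$. We use the transform $\hat F(\kappa)=\int F(x)e^{-i\kappa x}dx$.

1. *The transform of $F_+=F\mathbf 1_{[0,\infty)}$.* Since $F$ vanishes to order $K$ at 0, lemma 1 shows that $a_k\mathbf 1_{[0,\infty)}$ has transform $i^km_k(\kappa)\hat F_+(\kappa)$ for $k<K$. The $m_k$ are the Meixner–Pollaczek polynomials
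$$m_0=1,\qquad m_1=\kappa,\qquad(k+1)m_{k+1}=\kappa m_k-km_{k-1}.$$
They are even or odd, so take $\kappa\ge0$. We claim that $m_k/m_{k-1}\ge\rho_k$ for $1\le k\le\kappa/2$. This holds for $k=1$, and inductively
$$\frac{m_{k+1}}{m_k}\ge\frac\kappa{k+1}-\frac1{\rho_k}\ge\frac{\kappa}{k+1}-\frac1{\rho_{k+1}}=\rho_{k+1}.$$
As $\rho_k=1$ for $k>\kappa/2$, we get $\max_{k<K}|m_k|\ge\rho_1\cdots\rho_{K-1}$. Lemma 1 now gives
$$|\hat F_+(\kappa)|\le\frac{8\pi q^2N(p)}{\rho_1\cdots\rho_{K-1}}.$$

2. *The transform of $Y_y(x)=Y(x+iy)$.* By Cauchy's theorem, $e^{\kappa y}\hat Y_y(\kappa)$ does not depend on $y\in(0,\pi/4]$. Equation A.6 therefore gives
$$|\hat Y_y(\kappa)|\le\sqrt2\,\pi\,e^{\kappa(w-y)}\cot^nw\qquad\text{for every }w\in(0,\pi/4].$$
For $\kappa\le0$, the choice $w=\pi/4$ gives the bound $\sqrt2\,\pi$. For $\kappa>0$, put $w_s=\operatorname{arccot}\rho_s$. The function $\kappa w_s+s\log\rho_s$ tends to 0 as $s\downarrow0$, and its derivative is
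$$w_s'[\kappa-s(\rho_s+1/\rho_s)]+\log\rho_s=\log\rho_s.$$
Choosing $w=w_n$ and using $\rho_s\le(1+\kappa)/s$ on $(0,1]$, we obtain
$$e^{\kappa w}\cot^nw=\exp\int_0^n\log\rho_s\,ds\le e(1+\kappa)\rho_1\cdots\rho_{n-1}.$$
Thus, for all real $\kappa$, $|\hat Y_y(\kappa)|\le C(1+|\kappa|)\rho_1\cdots\rho_{K-4}$.

3. *Conclusion.* For $k\le K$, we have $\rho_k\ge\max(1,|\kappa|/2K)$. Parseval's formula gives, uniformly in $y$,
$$\Big|\int_0^\infty F(x)Y(x+iy)\,dx\Big|\le Cq^2N(p)\int_{\mathbb R}\frac{(1+|\kappa|)\,d\kappa}{\max(1,|\kappa|/2K)^3}\le Cq^4N(p).$$
By Cauchy's theorem, the integral on the left equals $\int F(\zeta-iy)Y(\zeta)\,d\zeta$ along the path $iy\to i\pi/4\to\infty+i\pi/4$. At $\zeta=is$, the two factors are $O(s^K)$ and $O(s^{-n})$, uniformly in $y\le s$. As $y\downarrow0$, dominated convergence yields the integral of $p\Phi$ along the upper half of $\partial S$. ∎

**Lemma 3.** *For $0\le L\le q$, the class $\mathcal A(q,L)$ has a largest member $U$, and*
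$$U(z)\ge-D(q,L)-q\log|z|\qquad(|z|>1).$$

**Proof.** By the maximum principle, every member is at most $-q\log|z|$ on $|z|>1$. Since $\psi$ is continuous on $\Omega$, the upper semicontinuous regularization $U$ of the supremum of the class belongs to the class. It is thus the largest member, and $U(-1)=-D(q,L)$.

Let $|\xi|=1$ with $\xi\ne\pm1$. We use polarization (Wolontis, 1952). Let $\sigma$ be the reflection exchanging $\xi$ and $-1$, and let $\Pi=\{|z-\xi|<|z+1|\}$. This half-plane contains $(0,1]$.

The function equal to $\max(U,U\circ\sigma)$ on $\Pi\cap\Omega$ and to $U$ elsewhere is subharmonic on $\Omega$, because $U\circ\sigma=U$ on $\partial\Pi\cap\Omega$. By (P4), it belongs to $\mathcal A(q,L)$. Maximality gives $U(\xi)\ge U(-1)$.

On $|z|>1$ the obstacle is zero, so Poisson modification shows that $U$ is harmonic there. As $U\ge-L\log|z|-(q-L)G$, the function $U+q\log|z|$ is also bounded there. It is therefore the Poisson integral of its radial limits. A segment is non-thin at its endpoints (Ransford, 1995, section 3.8), so these limits equal $U(\xi)$ almost everywhere. They are thus at least $-D(q,L)$. ∎

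**Lemma 4.** *Let $0\le L\le q$ and $|z_0|=1+1/q$. There is a holomorphic function $\Phi$ on $\Omega$ with*
$$|\Phi|\le Cq\,e^{(L+1)\psi},\qquad\Phi(z)=O(z^{-q-1})\text{ at infinity},\qquad|\Phi(z_0)|\ge c\,q^{-1}e^{-D(q,L)}.$$

**Proof.** We use the one-variable case of the theorem of Ohsawa and Takegoshi (1987). If $u$ is subharmonic in the unit disc and $u(w_0)>-\infty$, there is a holomorphic $\chi$ with $\chi(w_0)=e^{u(w_0)}$ and $\int|\chi|^2e^{-2u}\,dA\le C$. Here $dA$ is area measure and $C$ is absolute.

The equation $z=\frac12+\frac14(w+1/w)$ defines a conformal map $w(z)$ of $\Omega\cup\{\infty\}$ onto the disc. Transfer the function $U$ of lemma 3 to the disc, giving it the value $-\infty$ at 0, and apply the theorem at $w(z_0)$. The function $\Phi_0=(\chi\circ w)\,w'$ satisfies
$$\int_\Omega|\Phi_0|^2e^{-2U}dA\le C,\qquad|\Phi_0(z_0)|=|w'(z_0)|e^{U(z_0)}\ge c\,e^{-D(q,L)}.$$
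The last step uses lemma 3 and $|w'|\ge2|w|^2\ge c$ for $|z|\le2$. Integrability at infinity forces $\Phi_0=O(z^{-q-2})$.

By (P2), on the disc with center $z$ and radius $d(z)/(2q)$, we have $U\le L\psi(z)+2$. The mean value inequality on that disc gives $|\Phi_0(z)|\le Cq\,e^{L\psi(z)}/d(z)$. By (P3), $\Phi=(1-z)\Phi_0$ has the stated properties. ∎

**Proof of the Lower Bound in Theorem 4.** Suppose first that $K\le4$. The Bernstein–Walsh inequality, lemma 1, and equation A.5 with $\delta=1/q$ give
$$\|p\|\le e^{qG(-1)}\max_{[0,1]}|p|\le Cq^{10}e^{D(q,K)}N(p).$$

Now let $K\ge5$. By equation A.2, we may assume that $z^K$ divides $p$. Fix $z_0$ with $|z_0|=1+1/q$, and take $\Phi$ from lemma 4 with $L=K-4$.

Outside $S$, the product $p\Phi$ is holomorphic, bounded by (P1), and zero at infinity. It is continuous up to $\partial S$, except possibly at 0 and 1. Cauchy's formula gives
$$p(z_0)\Phi(z_0)=\frac1{2\pi i}\int_{\partial S}\frac{p(z)\Phi(z)}{z_0-z}\,dz .$$
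In the closed unit disc, $|\Phi(z)/(z_0-z)|\le Cq^2e^{(K-3)\psi(z)}$. Lemma 2 bounds the integral by $Cq^6N(p)$. Therefore
$$\|p\|\le\max_{|z_0|=1+1/q}|p(z_0)|\le Cq^7e^{D(q,K-4)}N(p).$$
By convexity and equations A.4 and A.5 with $\delta=1/q$,
$$D(q,K-4)-D(q,K)\le D(q,0)-D(q,4)\le1+4\log(8q^2).$$
Hence $\|p\|\le Cq^{15}e^{D(q,K)}N(p)$. The bounds on $\eta$ follow from equation 2.6. ∎

**Proof of Theorem 5.** (i) Let $g\in V_\Lambda$ be a unit vector, and put $B=\prod_{\lambda\in\Lambda}b_\lambda$. Then $\tilde g=B\check g$ is holomorphic in the closed unit disc and has norm 1 in $H^2$. For any polynomial $r$, the function $z^Kr\check g$ has no pole in the closed left half-disc. Hence
$$(z^Kr,g)=\frac1{2\pi i}\int_{\partial S}r\,\tilde g\,\frac{z^K}{B}\,dz .$$
By (P1), $|z^K/B|\le1$ on $\partial S$. The integral of $|\tilde g|$ over the semicircle is at most $\sqrt2\,\pi$, by the Cauchy–Schwarz inequality. Over the diameter it is at most $\pi$, because $|\tilde g(iy)|\le(1-y^2)^{-1/2}$. Thus
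$$N(z^Kr)\le\frac{1+\sqrt2}2\max_{\partial S}|r|.$$

The polynomial $1-z+z^2$ has modulus at most 1 on $\partial S$. Its maximum modulus on the unit circle is 3, attained at $-1$. So the polynomial in equation 3.2 defines an admissible pair and satisfies
$$N(p)^2\le\frac{3}{32}\,9^{-j},\qquad\|p\|^2\ge\frac{|p(-1)|^2}{2j+1}=\frac1{16(2j+1)}.$$
Both claims follow from theorem 2.

(ii) If $K\ge q$, then $\varepsilon=1$ by equation A.2. Otherwise, fix $m\ge1$ and suppose that $\varepsilon(K+m,K)\to0$ along a sequence. Each term is positive, so $K\to\infty$.

By equation A.2, there are unit polynomials $r_K$ of degree less than $m$ with $N(z^Kr_K)\to0$. Along a subsequence they converge to some $r=\sum_{j<m}r_jz^j\ne0$.

Fix $\theta\ge0$ and put $\lambda=\theta/K$. Uniformly for $z=e^{i\omega}$,
$$\big(z\,\overline{b_\lambda(z)}\big)^{K-1}=\Big(\frac{1-\lambda z}{1-\lambda/z}\Big)^{K-1}\longrightarrow e^{-2i\theta\sin\omega}.$$
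Consequently $(z^Kr_K,e_{K-1,\lambda})$ tends to $\sum_{j<m}r_jJ_{j+1}(2\theta)$, where $J_k$ is the Bessel function. By equation A.1, this sum vanishes for all $\theta\ge0$. But $J_k$ has a zero of order exactly $k$ at the origin, so $r=0$, a contradiction. Equation 2.6 completes the proof. ∎
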